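# Lower and Upper Bounds for the Number of Gradients in the Smooth Variable of Hölder Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with strongly convex-concave saddle point problems in which $\nabla_yf$ is Lipschitz in $y$, while the other three continuity conditions on the partial gradients are Hölder with exponent $\nu\in[0,1)$. Titov, Stonyakin, Alkousa and Gasnikov state the bound $\tilde O(\varepsilon^{-(1-\nu)/2})$ for the total number of inner iterations of their method, that is, for the number of evaluations of $\nabla_yf$. We show that the best possible order of this number as $\varepsilon\to0$ is $\varepsilon^{-(1-\nu)/(3+\nu)}$, on high-dimensional Euclidean balls and under a mild non-degeneracy condition on the constants. The lower bound holds for randomized methods with any dimension-independent number of evaluations of $f$ and $\nabla_xf$. If the assumptions hold in a neighbourhood of the feasible set, one deterministic method attains this order and also attains the optimal order $\varepsilon^{-(1-\nu)/(1+3\nu)}$ for $\nabla_xf$, up to a factor $\log\log(1/\varepsilon)$.

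## Introduction

Saddle point problems appear in constrained and robust optimization, in games and in distributed learning. Their two groups of variables often differ both in smoothness and in the price of a gradient. We study the $(\mu_x,\mu_y)$-strongly convex-concave problem
$$\min_{x\in Q_x}\max_{y\in Q_y}f(x,y).\tag{1}$$
A feasible pair $(\tilde x,\tilde y)$ is an $\varepsilon$-solution if
$$\operatorname{Gap}(\tilde x,\tilde y):=\max_{y\in Q_y}f(\tilde x,y)-\min_{x\in Q_x}f(x,\tilde y)\le\varepsilon .$$
We count separately the numbers $N_x$ and $N_y$ of evaluations of $\nabla_xf$ and $\nabla_yf$ needed to find one.

Titov, Stonyakin, Alkousa and Gasnikov [1] extended the nested accelerated scheme of [2] to a class with one smooth variable. In this class $\nabla_yf$ is $L_{yy}$-Lipschitz in $y$, and $\nabla_xf$ is $\nu$-Hölder in $x$ with constant $L_{xx}$. Each partial gradient is $\nu$-Hölder in the other variable with constant $L_{xy}$. The maximization over $y$ is then easy, but their method repeats it at every outer step. Their main estimate counts all these inner iterations, so it is an estimate of $N_y$. We ask how far it can be reduced.

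Gradient sliding [4,5] suggests that $N_y$ might be logarithmic in $1/\varepsilon$. This is so when the Hölder part is a separate term depending only on $x$ and the coupling is bilinear [6]; see [7] for smooth couplings. For the class of [1] the answer is a power of $1/\varepsilon$. Put
$$\kappa=\frac{L_{yy}}{\mu_y},\qquad \Lambda=\Lambda(\varepsilon)=\frac{L_{xx}^2}{\mu_x^{1+\nu}\varepsilon^{1-\nu}} .$$
The classical cost of minimization in $x$ alone is $\Lambda^{1/(1+3\nu)}$ [10,11]. Under the conditions listed below, the cost of the smooth variable is
$$N_y\asymp(\kappa^2\Lambda)^{1/(3+\nu)} .$$
For $\nu=0$ the two costs are of order $\varepsilon^{-1}$ and $\varepsilon^{-1/3}$.

Sect. 1 contains the lower bound and Sect. 2 the method. In Sect. 3 we compare the results with earlier ones. Our contributions, each for fixed constants and all sufficiently small $\varepsilon$, are as follows.

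- On high-dimensional balls, under the non-degeneracy condition (6), every randomized method needs $N_y=\Omega\big((\kappa^2\Lambda)^{1/(3+\nu)}\big)$, whatever dimension-independent budget $N_x$ it has (Theorem 1).
- If the assumptions hold in a neighbourhood of $Q_x\times Q_y$, one deterministic method achieves both
$$N_y=O\big((\kappa^2\Lambda)^{1/(3+\nu)}\big),\qquad N_x=O\big((\kappa^{2\nu}\Lambda)^{1/(1+3\nu)}\log\log\Lambda\big),$$
with constants depending only on $\nu$ (Theorem 2).
- Under the assumptions of [1] alone, $N_y=O(\varepsilon^{-(1-\nu)/(3+\nu)})$ is achievable if both sets contain balls of a fixed radius (Theorem 3).

## 1. Lower Bound for the Number of Gradients in the Smooth Variable

All norms are Euclidean, and $\Pi_Q$ is the projection onto $Q$. Let $Q_x\subset\mathbb R^n$ and $Q_y\subset\mathbb R^m$ be convex compact sets of diameters at most $D$ and $R$. For $\rho\ge0$, let $Q_x^\rho,Q_y^\rho$ be their closed $\rho$-neighbourhoods. Fix $\nu\in[0,1)$.

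The class $\mathcal F_\rho$ consists of the $C^1$ functions on $Q_x^\rho\times Q_y^\rho$ that are $\mu_x$-strongly convex in $x$, are $\mu_y$-strongly concave in $y$, and satisfy
$$\|\nabla_xf(x,y)-\nabla_xf(x',y)\|\le L_{xx}\|x-x'\|^\nu,\tag{2}$$
$$\|\nabla_xf(x,y)-\nabla_xf(x,y')\|\le L_{xy}\|y-y'\|^\nu,\tag{3}$$
$$\|\nabla_yf(x,y)-\nabla_yf(x',y)\|\le L_{xy}\|x-x'\|^\nu,\tag{4}$$
$$\|\nabla_yf(x,y)-\nabla_yf(x,y')\|\le L_{yy}\|y-y'\|.\tag{5}$$
Thus $\mathcal F_0$ is the class of [1]. The *parameters* are $\nu$, $\rho$ and the positive numbers $\mu_x,\mu_y,L_{xx},L_{xy},L_{yy},D,R$. They do not include the dimensions. We write $g(x)=\max_{y\in Q_y}f(x,y)$.

A method knows the sets and the parameters, and it adaptively queries points of $Q_x^\rho\times Q_y^\rho$. An *$x$-call* returns $f$ and $\nabla_xf$. A *$y$-call* returns $f$ and $\nabla_yf$.

For the lower bound we assume
$$\kappa\ge4,\qquad L_{xx}\ge4\mu_x(D+2\rho)^{1-\nu},\qquad\text{and }L_{xy}\ge L_{xx}\text{ if }\nu=0.\tag{6}$$
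On balls of diameters $D$ and $R$, the first two inequalities with $1$ in place of $4$ are necessary for the class to be nonempty.

The construction starts from the bilinear difference chain of [12,13]. We keep the chain only near the polytope of monotone sequences. Away from this polytope we replace it by a function of the distance to the polytope, whose gradient never reveals a new coordinate.

For $x,y\in\mathbb R^N$, order the coordinates as $w=(y_1,x_1,\dots,y_N,x_N)$. The symbols $w_{\ge j}$ and $\nabla_{\ge j}$ refer to positions $j,\dots,2N$, and $\mathbf 1$ is the vector of ones.

**Lemma 1.** *There is an absolute constant $K_0$ such that for every $N$ there is a convex-concave function $G$ on $\mathbb R^N\times\mathbb R^N$ with the following properties.*

*(a) $\nabla G$ is bounded by $K_0$ and is $K_0$-Lipschitz.*

*(b) $G(\mathbf 1,y)\le0$ for all $y$, and $G(x,b\mathbf 1)\ge b(1-x_N)$ for all $x$ and $0\le b\le1/(4\sqrt N)$.*

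*(c) For $2\le j\le2N$,*
$$w_{\ge j-1}=0\ \Longrightarrow\ \nabla_{\ge j}G(w)=0.\tag{7}$$

*Proof.* Let $h(r)$ equal $0$ for $r\le0$, $r^2/2$ for $0\le r\le1$, and $r-1/2$ for $r\ge1$. Fix a smooth $\chi_0:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Define
$$P=\{x:1\ge x_1\ge\dots\ge x_N\ge0\},\qquad s=\operatorname{dist}(x,P),$$
$$a(x)=(1-x_1,\ x_1-x_2,\ \dots,\ x_{N-1}-x_N),$$
$$c(y)=\chi_0(\|y\|)\,y,\qquad t=\langle c(y),a(x)\rangle,\qquad q=\|c(y)\|^2\in[0,1].$$
On $P$ the entries of $a$ are nonnegative and sum to at most $1$. Since $a$ is $2$-Lipschitz, $|t|\le\|a(x)\|\le1+2s$ everywhere.

First put
$$G_0=t+h(5s-15-t).$$
This function is convex in $x$, because $t$ is affine in $x$, $s$ is convex, and $h$ is convex and nondecreasing. It equals $t$ for $s\le2$ and $5s-31/2$ for $s\ge6$.

For $s\le7$, the first and second derivatives of $t$ are bounded in operator norm by absolute constants. For $s\ge1$, the gradient $\nabla s=(x-\Pi_Px)/s$ is a unit vector and is $1$-Lipschitz. Hence $\nabla G_0$ is bounded and Lipschitz with an absolute constant $K_1$.

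Next put
$$G_1=G_0+K_1\big[(1-q)h(s)+q\,h(s-1)\big].$$
It is convex in $x$, and its gradient is bounded and Lipschitz with an absolute constant $K_2$. On the ball $\|y\|\le1/2$,
$$G_1=G_0+K_1h(s)-K_1\big(h(s)-h(s-1)\big)\|y\|^2 .$$
This expression is concave in $y$. Indeed, for $s\le2$ the function $G_0$ is linear in $y$ on that ball, and for $s\ge2$ we have $h(s)-h(s-1)=1$. For $\|y\|\ge1$, the function $G_1$ does not depend on $y$.

Finally put
$$G=G_1-2K_2\,h(\|y\|-1/4).$$
The function $h(\|y\|-1/4)$ is convex and has a bounded Lipschitz gradient. Its Hessian is at least $I/2$ for $1/2\le\|y\|\le1$. So for every $x$ the Hessian of $G(x,\cdot)$ is negative semidefinite almost everywhere. Thus $G$ is convex-concave and satisfies (a).

At $x=\mathbf 1$ we have $s=t=0$, so $G\le0$. For $\|y\|\le1/4$ we have $G\ge\langle y,a(x)\rangle$. This proves (b).

The gradient $\nabla G$ is a linear combination of the vectors
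$$(x-\Pi_Px,\,0),\qquad(0,\,y),\qquad(0,\,a(x)),\qquad\big((y_{i+1}-y_i)_{i\le N},\,0\big),$$
where $y_{N+1}=0$. Setting a tail of coordinates to zero maps $P$ into itself. So if a tail of $x$ vanishes, the same tail of $\Pi_Px$ vanishes. In the last two vectors, the entry in position $l\ge2$ is a linear combination of $w_{l-1}$ and $w_{l+1}$. This proves (c). ∎

For randomized methods, (7) must also hold for slightly perturbed points. We obtain this with a logarithmic cut-off.

**Lemma 2.** *Let $K=K_0+1$. For every $N$ and $\gamma\in(0,1]$ there are $\tau>0$ and a function $\tilde G$ with the following properties:*

- *$|\tilde G-G|\le\gamma$;*
- *$\nabla\tilde G$ is bounded by $K$ and is $K$-Lipschitz;*
- *$\tilde G+\frac\gamma2\|x\|^2-\frac\gamma2\|y\|^2$ is convex-concave;*
- *for $2\le j\le2N$,*
$$\|w_{\ge j-1}\|<\tau\ \Longrightarrow\ \nabla_{\ge j}\tilde G(w)=0.\tag{8}$$

*Proof.* For small $\sigma>0$, choose $\tau>0$ and a smooth $\chi:[0,\infty)\to[0,1]$ such that
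$$\chi=0\text{ on }[0,\tau],\qquad\chi=1\text{ on }[\sigma,\infty),\qquad r|\chi'(r)|+r^2|\chi''(r)|\le\sigma .$$
A fixed smooth step function of $\ln(r/\tau)/\ln(\sigma/\tau)$ works if $\tau$ is small enough.

Start from $W=G$. For $j=2,\dots,2N$ in turn, replace $W$ by $W\circ\Theta$, where
$$\Theta(w)=\big(w_{<j},\ \chi(r)w_{\ge j}\big),\qquad r=\|w_{\ge j-1}\|.$$
We claim that after step $j$, property (8) holds for the indices up to $j$, and (7) holds for the larger indices.

- For the index $j$, the function $W\circ\Theta$ does not depend on $w_{\ge j}$ when $r<\tau$.
- For $i<j$, the map $\Theta$ sends the set $\{\|w_{\ge i-1}\|<\tau\}$ into itself. There $W$ depends only on $w_{<i}$, so $W\circ\Theta=W$ on this set.
- For $i>j$ and $w_{\ge i-1}=0$, we have $\Theta(w)_{\ge i-1}=0$ and $\partial_l\Theta(w)=\chi(r)e_l$ for $l\ge i$. So (7) is preserved.

It remains to control the constants. We have $\|\Theta(w)-w\|\le\sigma$ and $\Theta'(w)=\Sigma+O(\sigma)$, where $\Sigma$ is diagonal with entries in $[0,1]$. The second derivative $\Theta''(w)$ vanishes for $r<\tau$, has norm $O(\sigma/r)$, and takes values in the positions $\ge j$. By (7) and the Lipschitz property, $\|\nabla_{\ge j}W(\Theta(w))\|\le Kr$. Therefore, as $d\to0$,
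$$\nabla(W\circ\Theta)(w+d)-\nabla(W\circ\Theta)(w)=\Sigma\big[\nabla W(\Theta(w)+\Sigma d)-\nabla W(\Theta(w))\big]+e,$$
where $\|e\|\le C\sigma\|d\|+o(\|d\|)$ and $C$ is absolute.

If $d$ lies in the $x$-block or in the $y$-block, so does $\Sigma d$. Integration along segments shows that one step increases the Lipschitz constant, and the defects of convexity and concavity, by at most $C\sigma$. The values and the bound on the gradient also change by $O(\sigma)$. It suffices to take $\sigma$ to be a small absolute multiple of $\gamma/N$. ∎

**Theorem 1.** *Let $\rho\ge0$ and assume (6). There are an absolute constant $c_0>0$ and a number $\varepsilon_0>0$, depending only on the parameters, with the following property. Let $\varepsilon\le\varepsilon_0$, let $M$ be any positive integer, and let $Q_x,Q_y$ be balls of diameters $D,R$ in dimension $n=m$, sufficiently large in terms of $M$, $\varepsilon$ and the parameters. Consider a randomized method that makes at most $M$ $x$-calls and fewer than*
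$$N=\big\lfloor c_0(\kappa^2\Lambda)^{1/(3+\nu)}\big\rfloor$$
*$y$-calls. Then there is $f\in\mathcal F_\rho$ on which it finds an $\varepsilon$-solution with probability at most $1/10$.*

*Proof.* Centre the balls at the origin. Take $c_0=(2^{16}K^2)^{-2/3}$, and note that $N\to\infty$ as $\varepsilon\to0$. Put
$$b=\frac{\kappa}{128KN},\qquad E=\frac{16\varepsilon}{b},\qquad\delta_x^2=\frac{\varepsilon}{4\mu_xN},\qquad\delta_y^2=\frac{8KE}{L_{yy}} .$$
Apply Lemma 2 with $\gamma$ so small that $E\gamma\le\varepsilon/2$ and $4E\gamma\le\min\{\mu_x\delta_x^2,\mu_y\delta_y^2\}$. For $n\times N$ matrices $U,V$ with columns $U_l,V_l$, define
$$f(x,y)=E\,\tilde G\Big(\frac{U^\top x}{\delta_x},\frac{V^\top y}{\delta_y}\Big)+\mu_x\|x\|^2-\mu_y\|y\|^2.\tag{9}$$
Call $(U,V)$ *regular* if all singular values of both matrices lie in $[1/2,2]$.

*Step 1: a regular pair gives $f\in\mathcal F_\rho$.* Strong convexity and strong concavity follow from the choice of $\gamma$.

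The gradient of $\tilde G(U^\top x,V^\top y)$ is bounded by $2K$ and is $4K$-Lipschitz. So it is $\nu$-Hölder with constant $4K$. Consequently the first term of (9) satisfies (2)–(5) with the respective constants
$$A:=\frac{4KE}{\delta_x^{1+\nu}},\qquad A\Big(\frac{\delta_x}{\delta_y}\Big)^\nu,\qquad A\,\frac{\delta_x}{\delta_y},\qquad\frac{4KE}{\delta_y^2}=\frac{L_{yy}}2 .$$
Substitution gives
$$A\le2^{15}K^2L_{xx}\Big(\frac{N^{3+\nu}}{\kappa^2\Lambda}\Big)^{1/2}\le\frac{L_{xx}}2 .$$
By (6), the quadratic terms add at most $L_{xx}/2$ in (2) and at most $L_{yy}/2$ in (5). Since $\delta_x/\delta_y=O(1/N)$, conditions (3) and (4) hold for small $\varepsilon$. When $\nu=0$, condition (3) uses the last part of (6).

*Step 2: a solution must correlate with $U_N$.* For a regular pair let
$$x^\circ=\delta_xU(U^\top U)^{-1}\mathbf 1,\qquad y^\circ=b\,\delta_yV(V^\top V)^{-1}\mathbf 1 .$$
Then $\mu_x\|x^\circ\|^2\le\varepsilon$ and $\mu_y\|y^\circ\|^2\le bE/4=4\varepsilon$. For small $\varepsilon$ both points are feasible and $b\le1/(4\sqrt N)$.

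Lemma 1(b) gives $g(x^\circ)\le3\varepsilon/2$. If $\langle U_N,x\rangle\le\delta_x/2$, it also gives
$$g(x)\ge f(x,y^\circ)\ge\frac{bE}2-\frac\varepsilon2-4\varepsilon=\frac{7\varepsilon}2 .$$
For such $x$ and every $y$ we get $\operatorname{Gap}(x,y)\ge g(x)-\min g\ge2\varepsilon$.

*Step 3: only $y$-calls reveal new columns.* We use a random embedding, as in [14,15]. Fix the random seed of the method, and let the entries of $U,V$ be independent $\mathcal N(0,1/n)$ variables. Count the output as a last query, so that there are at most $T=M+N$ queries.

Declare that the $i$-th $y$-call *opens* the columns $U_i$ and $V_i$. Apart from the quadratic terms, the partial gradients of (9) are linear combinations of columns. Run the method against a simulated oracle that omits the unopened columns from these combinations.

Each query is then determined by the open columns and by the vectors $U^\top x,V^\top y$ at the earlier queries. Conditionally on this information, the component of an unopened $U_l$ orthogonal to the earlier points $x$ is still Gaussian, with covariance $I/n$ on that orthogonal complement.

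Apply Gram–Schmidt orthogonalization to the successive points $x$. Each new unit vector has an $\mathcal N(0,1/n)$ inner product with each $U_l$ that is unopened when the query is chosen. The same holds for the points $y$ and the columns $V_l$. By Chebyshev's inequality, with probability at least $1-2NT/\sqrt n$, all these inner products are at most $n^{-1/4}$ in absolute value.

On this event, the inner products of each query with the columns unopened at that moment are at most $(D+R+\rho)\sqrt T\,n^{-1/4}$ in absolute value. For large $n$, at a query preceded by $i$ $y$-calls, the argument $w$ of $\tilde G$ therefore satisfies $\|w_{\ge2i+1}\|<\tau$. By (8),
$$\partial_{x_l}\tilde G(w)=0\quad(l>i),\qquad\partial_{y_l}\tilde G(w)=0\quad(l>i+1).$$
So all simulated answers are the true answers. The column $U_N$ is never opened, and hence for large $n$ the output satisfies $\langle U_N,\tilde x\rangle\le\delta_x/2$.

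By Step 2, the probability that $(U,V)$ is regular and the method succeeds is at most $2NT/\sqrt n$. The probability of regularity tends to $1$ as $n\to\infty$. Averaging over the seed and over the regular pairs gives the required $f$. ∎

Some relation between $M$ and the dimension is unavoidable, because $m+1$ values of $f$ approximate $\nabla_yf$ to any accuracy.

**Remark 1** (the classical bound for $N_x$ [10,11]). Assume (6) and let $\varepsilon$ be small. On high-dimensional balls a deterministic method needs at least $N=\lfloor(\Lambda/144^2)^{1/(1+3\nu)}\rfloor$ $x$-calls, whatever the number of $y$-calls. We recall the argument. Let
$$G(x)=\max_p\Big\{\sum_{j=1}^Np_j\big(1-\tfrac jN-x_j\big)-\frac{\|p\|^2}{2N}\Big\},$$
where $p$ ranges over the unit simplex. The gradient $-p$ is bounded by $1$ and is $N$-Lipschitz. It satisfies (7) in the order $x_1,\dots,x_N$: if $x_{\ge j-1}=0$ and $p_l>0$ for some $l\ge j$, optimality would give $p_{j-1}\ge p_l+1$. Also $G(3\cdot\mathbf 1)\le-2$, while $G(x)\ge-1$ if $x_N=0$.

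For $U$ with orthonormal columns and $\delta^2=\varepsilon/(9\mu_xN)$, the function $4\varepsilon G(U^\top x/\delta)+\mu_x\|x\|^2-\mu_y\|y\|^2$ belongs to $\mathcal F_\rho$. Choose $U_k$ orthogonal to the points of the first $k$ $x$-calls, and choose $U_N$ orthogonal to the output as well. After fewer than $N$ $x$-calls the gap is at least $3\varepsilon$. To keep the function values returned by $y$-calls consistent, choose each $U_k$ orthogonal also to the points $x$ of all earlier $y$-calls.

## 2. Sliding Method with a Multiscale Model of the Objective

Throughout this section $\theta=(1+\nu)/2$, and $C_\nu$ denotes constants depending only on $\nu$. We use the elementary bound
$$\sup_{d\ge0}\big(ad^{1+\nu}-bd^2\big)\le\big(a^2/b^{1+\nu}\big)^{1/(1-\nu)}\qquad(a,b>0).\tag{10}$$

The method rests on one observation: where $f$ is nearly affine in $x$, so is $\nabla_yf$.

**Lemma 3.** *Let $f\in\mathcal F_\rho$ with $\rho>0$. For $x',x''\in Q_x^\rho$ and $\omega\in[0,1]$, consider the Jensen gap*
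$$J(y)=(1-\omega)f(x',y)+\omega f(x'',y)-f\big((1-\omega)x'+\omega x'',y\big).$$
*If $y\in Q_y$ and $J(y)\le L_{yy}\rho^2/2$, then $\|\nabla J(y)\|^2\le2L_{yy}J(y)$.*

*Proof.* Convexity in $x$ gives $J\ge0$. Apply concavity in $y$ to the first two terms and (5) to the third. For $\|e\|\le\rho$ this gives
$$0\le J(y+e)\le J(y)+\langle\nabla J(y),e\rangle+\tfrac12L_{yy}\|e\|^2 .$$
Hence $\|\nabla J(y)\|\le J(y)/t+L_{yy}t/2$ for $0<t\le\rho$. Take $t=\sqrt{2J(y)/L_{yy}}$, or let $t\to0$ if $J(y)=0$. ∎

The next lemma improves the exponent in (4). It is a dimension-free form of the classical estimates for mixed derivatives, which go back to S. N. Bernstein (see [16]). The doubling argument is Marchaud's.

**Lemma 4.** *The inequality*
$$\|\nabla_yf(x,y)-\nabla_yf(x',y)\|\le H\|x-x'\|^\theta+B\|x-x'\|\qquad(x,x'\in Q_x,\ y\in Q_y)\tag{11}$$
*holds in each of the following cases.*

*(a) $f\in\mathcal F_\rho$ with $\rho>0$. Here $H=\sqrt{L_{xx}L_{yy}}/(1-2^{\theta-1})$, and $B$ depends only on the parameters.*

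*(b) $f\in\mathcal F_0$, and both sets contain balls of radius $\rho_0>0$. Here $B=0$, and $H$ depends only on the parameters and $\rho_0$.*

*Proof.* Fix $x,y$ and put $\Phi(d)=\nabla_yf(x+d,y)-\nabla_yf(x,y)$. Let $J$ be the Jensen gap of the points $x$ and $x+2d$ with $\omega=1/2$. Then $\nabla J(y)=\frac12\Phi(2d)-\Phi(d)$, and (2) gives $0\le J\le\frac12L_{xx}\|d\|^{2\theta}$.

(a) Let $d_0=\min\{\rho/2,(L_{yy}\rho^2/L_{xx})^{1/(1+\nu)}\}$. For $\|d\|\le d_0$, Lemma 3 gives
$$\|\Phi(d)\|\le\tfrac12\|\Phi(2d)\|+\sqrt{L_{xx}L_{yy}}\,\|d\|^\theta.\tag{12}$$
Take $d=x'-x\ne0$, and let $k\ge0$ be the least integer with $2^k\|d\|>d_0$. Applying (12) $k$ times and then (4), we get
$$\|\Phi(d)\|\le H\|d\|^\theta+2^{-k}L_{xy}(2^k\|d\|)^\nu\le H\|d\|^\theta+L_{xy}d_0^{\nu-1}\|d\| .$$

(b) Let $x+2d\in Q_x$. Since $\nabla J$ is $2L_{yy}$-Lipschitz, for $y'\in Q_y$ and $0<t\le1$ we have
$$t\,|\langle\nabla J(y),y'-y\rangle|\le\tfrac12L_{xx}\|d\|^{2\theta}+L_{yy}t^2R^2 .$$
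The maximum of the left side over $y'$ is at least $t\rho_0\|\nabla J(y)\|$. Taking $t=(\|d\|/D)^\theta$ proves (12) with another constant $H'$ in place of $\sqrt{L_{xx}L_{yy}}$.

For $a\in Q_x$ and $0<t\le1$, double $t$ until it exceeds $1/2$. This gives
$$\|\Phi(t(a-x))\|\le\frac{H'(tD)^\theta}{1-2^{\theta-1}}+2tL_{xy}D^\nu\le H''t^\theta .$$
Now let $a$ be the centre of the ball contained in $Q_x$, and put
$$t=\frac{\|x-x'\|}{\rho_0+\|x-x'\|},\qquad a'=a+\frac{1-t}{t}(x-x')\in Q_x .$$
Then $x+t(a-x)=x'+t(a'-x')$. Using the last bound at both $x$ and $x'$ gives (11) with $H=2H''\rho_0^{-\theta}$. ∎

For a base point $u\in Q_x$ and $0<s\le1$, define
$$F_s(x,y)=f(u,y)+\frac{f(u+s(x-u),y)-f(u,y)}{s}.$$
This function is convex in $x$ and nondecreasing in $s$, and $F_1=f$. Its gradient in $x$ is $\nu$-Hölder with constant $L_{xx}s^\nu$.

Accelerated sliding [5] gains by minimizing a quotient $F_\alpha$ with small $\alpha$ in place of $f$. The difficulty here is that $\nabla_yF_\alpha$ can be much rougher than $\nabla_yf$. We therefore minimize a mixture of several quotients. The excess of the mixture over $F_\alpha$ pays for this roughness. Put
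$$S=2+\sum_{j\ge0}2^{-(1-\theta)^2\theta^{-j}}<\infty .$$

**Lemma 5.** *Let $f\in\mathcal F_\rho$ and $u\in Q_x$. Suppose that either $\alpha=1$, or*
$$0<\alpha<\tfrac12\quad\text{and}\quad\alpha^{1-\theta}L_{xx}D^{1+\nu}\le\tfrac12L_{yy}\rho^2.\tag{13}$$
*Then there is a convex combination $\bar F$ of $r\le C_\nu\log\log(3/\alpha)$ functions $F_s$ with the following properties on $Q_x\times Q_y$.*

*(a) $F_\alpha\le\bar F\le f$.*

*(b) $\nabla_x\bar F$ is $\nu$-Hölder in $x$ with constant $SL_{xx}\alpha^\nu$.*

*(c) $\|\nabla_yf-\nabla_yF_\alpha\|^2\le\dfrac{2SL_{yy}}\alpha(\bar F-F_\alpha)$.*

*Proof.* For $\alpha=1$ take $\bar F=f$. Otherwise let $r\ge2$ be the least integer with $\alpha^{-\theta^{r-1}}\le2$, and put
$$t_i=\alpha^{-\theta^i}\quad(0\le i<r),\qquad t_r=1,\qquad s_i=\alpha t_i .$$
Then $1=s_0>s_1>\dots>s_r=\alpha$. Since $t_{r-2-j}>2^{\theta^{-j}}$,
$$\sum_{i=0}^{r-2}t_i^{-(1-\theta)^2}\le S-2.\tag{14}$$
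Define $I_i=F_{s_{i-1}}-F_{s_i}\ge0$ and
$$\bar F=F_\alpha+\sum_{i=1}^rt_i^{-\theta}I_i .$$
The numbers $t_i^{-\theta}$ increase to $1$. So $\bar F$ is a convex combination of $F_{s_0},\dots,F_{s_{r-1}}$ in which $F_{s_{i-1}}$ has weight at most $t_i^{-\theta}$. This proves (a).

The Hölder constant of $\nabla_x\bar F$ is at most $L_{xx}\alpha^\nu\sum_{i=1}^rt_i^{-\theta}t_{i-1}^\nu$. For $i<r$, the $i$-th term equals $t_{i-1}^{\nu-\theta^2}=t_{i-1}^{-(1-\theta)^2}$. The last term is at most $2$. Now (14) gives (b).

The function $s_iI_i$ is the Jensen gap of $u$ and $u+s_{i-1}(x-u)$ with $\omega=s_i/s_{i-1}$. Every $F_s$ lies between $f$ and the linearization of $f(\cdot,y)$ at $u$, so $I_i\le L_{xx}D^{1+\nu}$. Since $s_i\le\alpha^{1-\theta}$, condition (13) allows us to apply Lemma 3. It gives $\|\nabla_yI_i\|^2\le2L_{yy}I_i/s_i$. By the Cauchy–Schwarz inequality,
$$\Big\|\sum_{i=1}^r\nabla_yI_i\Big\|^2\le\frac{2L_{yy}}\alpha\Big(\sum_{i=1}^rt_i^{\theta-1}\Big)\Big(\sum_{i=1}^rt_i^{-\theta}I_i\Big).$$
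The first sum on the right is at most $S$ by (14), and $\sum_iI_i=f-F_\alpha$. This proves (c). ∎

The auxiliary problems are solved by the Fast Gradient Method. The next estimate is essentially Nesterov's [17]. We prove it in the form that we need.

**Lemma 6.** *Let $F$ be convex on $Q_x$, with a $\nu$-Hölder gradient with constant $L$. Let $z\in Q_x$ and $\lambda,\delta>0$. With*
$$T=\Big\lceil\big(256L^2\lambda^{-1-\nu}\delta^{\nu-1}\big)^{1/(1+3\nu)}\Big\rceil$$
*evaluations of $\nabla F$ one can find $x^+,z^+\in Q_x$ such that, for all $x\in Q_x$,*
$$F(x^+)+\frac\lambda4\|x^+-z\|^2\le F(x)+\frac\lambda2\big(\|x-z\|^2-\|x-z^+\|^2\big)+\delta .$$

*Proof.* Let $A_t=t(t+1)/2$, $\varphi=\frac\lambda4\|\cdot-z\|^2$, $\psi_0=A_T\varphi$ and $\xi_0=\zeta_0=z$. For $t=1,\dots,T$, let $l_t$ be the linearization of $F$ at $(A_{t-1}\xi_{t-1}+t\zeta_{t-1})/A_t$, and put
$$\psi_t=\psi_{t-1}+t(l_t+\varphi),\qquad\zeta_t=\arg\min_{Q_x}\psi_t,\qquad\xi_t=\frac{A_{t-1}\xi_{t-1}+t\zeta_t}{A_t}.$$
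Write $d_t=\|\zeta_t-\zeta_{t-1}\|$. The Hölder condition, convexity and the bound $t^{1+\nu}A_t^{-\nu}\le2T^{1-\nu}$ give
$$A_t(F+\varphi)(\xi_t)\le A_{t-1}(F+\varphi)(\xi_{t-1})+t(l_t+\varphi)(\zeta_t)+2LT^{1-\nu}d_t^{1+\nu}.$$
Strong convexity of $\psi_{t-1}$ gives
$$t(l_t+\varphi)(\zeta_t)\le\psi_t(\zeta_t)-\psi_{t-1}(\zeta_{t-1})-\tfrac14A_T\lambda d_t^2 .$$
Sum over $t$ and divide by $A_T\ge T^2/2$. By (10),
$$(F+\varphi)(\xi_T)-\frac{\psi_T(\zeta_T)}{A_T}\le T\sup_{d\ge0}\Big(4LT^{-1-\nu}d^{1+\nu}-\frac\lambda4d^2\Big)\le\delta .$$
The function $\psi_T/A_T$ is $\lambda$-strongly convex and does not exceed $F+2\varphi$. So $x^+=\xi_T$ and $z^+=\zeta_T$ satisfy the claim. ∎

The dual steps below are Mirror Prox steps [18], with an extrapolated gradient in the spirit of [19].

**Algorithm 1.** One stage of multiscale sliding.

**Require:** a feasible pair $(x_0,y_0)$, a bound $\Delta\ge\operatorname{Gap}(x_0,y_0)$, an integer $N$, and $\alpha$ as in Lemma 5.

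1. Set $\lambda=\mu_xN/25$, $\eta=50/(\mu_yN)$ and $\beta=1/\alpha-1$.
2. Set $u_0=z_0=x_0$, $v_0=y_0$ and $p_0=\nabla_yf(x_0,y_0)$.
3. For $k=1,\dots,N$:
   - Set $\hat q_k=\nabla_yf(z_{k-1},v_{k-1})$ and $y_k=\Pi_{Q_y}(v_{k-1}+\eta\hat q_k)$.
   - Form $\bar F$ with base point $u_{k-1}$. Apply Lemma 6 to $\bar F(\cdot,y_k)$ with $z=z_{k-1}$ and $\delta=\Delta/8$. Call the result $(x_k,z_k)$.
   - Set $u_k=(1-\alpha)u_{k-1}+\alpha x_k$ and $p_k=\nabla_yf(u_k,y_k)$.
   - Set $q_k=p_k+\beta(p_k-p_{k-1})$ and $v_k=\Pi_{Q_y}(v_{k-1}+\eta q_k)$.

**Ensure:** $\bar x=\big(\beta u_N+\sum_{k=1}^Nu_k\big)/(N+\beta)$ and $\bar y=\frac1N\sum_{k=1}^Ny_k$.

**Lemma 7.** *Assume (11) and*
$$10S\eta L_{yy}\le\alpha,\qquad40\eta B^2\le\lambda,\qquad(40\eta H^2)^2\le\lambda^{1+\nu}\Delta^{1-\nu}.\tag{15}$$
*Then Algorithm 1 returns a pair with $\operatorname{Gap}(\bar x,\bar y)\le\Delta/2$.*

*Proof.* Fix $(x,y)\in Q_x\times Q_y$. In iteration $k$, the functions $F_\alpha$ and $\bar F$ have base point $u_{k-1}$. Put
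$$\Gamma_k=(\bar F-F_\alpha)(x_k,y_k),\quad d_k=\|x_k-z_{k-1}\|,\quad a_k=\|y_k-v_{k-1}\|,\quad b_k=\|v_k-y_k\|,$$
so that $b_0=0$. Define the affine functions
$$\ell_k=f(u_k,y_k)+\langle p_k,\cdot-y_k\rangle,\qquad m_k=(1+\beta)\ell_k-\beta\ell_{k-1}.$$
Then $\ell_k\ge f(u_k,\cdot)$ and $\nabla m_k=q_k$.

Since $F_\alpha(x_k,\cdot)=(1+\beta)f(u_k,\cdot)-\beta f(u_{k-1},\cdot)$, we have $m_k(y_k)\le F_\alpha(x_k,y_k)$. Lemmas 5(a) and 6 now give
$$m_k(y_k)\le f(x,y_k)-\Gamma_k-\frac\lambda4d_k^2+\frac\lambda2\big(\|x-z_{k-1}\|^2-\|x-z_k\|^2\big)+\frac\Delta8.\tag{16}$$

Add the optimality conditions of the two projections, and use
$$\langle q_k-\hat q_k,v_k-y_k\rangle\le\eta\|q_k-\hat q_k\|^2+\frac{b_k^2}{4\eta}.$$
This gives
$$m_k(y)-m_k(y_k)\le\frac{\|y-v_{k-1}\|^2-\|y-v_k\|^2}{2\eta}-\frac{a_k^2+b_k^2}{4\eta}+\eta\|q_k-\hat q_k\|^2.\tag{17}$$

To bound the last term, note that
$$q_k-\nabla_yF_\alpha(x_k,y_k)=\beta\big(\nabla_yf(u_{k-1},y_k)-\nabla_yf(u_{k-1},y_{k-1})\big)$$
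has norm at most $\beta L_{yy}(a_k+b_{k-1})$. Pass from $\nabla_yF_\alpha(x_k,y_k)$ to $\nabla_yf(x_k,y_k)$ by Lemma 5(c), and then to $\hat q_k$ by (11) and (5). We obtain
$$\|q_k-\hat q_k\|\le\frac{L_{yy}}\alpha a_k+\frac{L_{yy}}\alpha b_{k-1}+\sqrt{\frac{2SL_{yy}\Gamma_k}\alpha}+Hd_k^\theta+Bd_k .$$
The square of a sum of five terms is at most five times the sum of their squares. By (15) and (10), $5\eta B^2\le\lambda/8$ and $5\eta H^2d_k^{1+\nu}\le\frac\lambda8d_k^2+\frac\Delta8$. Together with the first condition in (15), this gives
$$\eta\|q_k-\hat q_k\|^2\le\frac{a_k^2+b_{k-1}^2}{4\eta}+\Gamma_k+\frac\lambda4d_k^2+\frac\Delta8.\tag{18}$$

Add (16)–(18) and sum over $k$:
$$\sum_{k=1}^Nm_k(y)-Nf(x,\bar y)\le\frac\lambda2\|x-x_0\|^2+\frac1{2\eta}\|y-y_0\|^2+\frac{N\Delta}4 .$$
On the other hand, by convexity and (5),
$$\sum_{k=1}^Nm_k(y)=\sum_{k=1}^N\ell_k(y)+\beta\ell_N(y)-\beta\ell_0(y)\ge(N+\beta)f(\bar x,y)-\beta g(x_0)-\frac{\beta L_{yy}}2\|y-y_0\|^2 .$$

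Now let $x$ minimize $f(\cdot,\bar y)$ and let $y$ maximize $f(\bar x,\cdot)$. Write $\Delta'=\operatorname{Gap}(\bar x,\bar y)$ and $\|(x,y)\|_\mu^2=\mu_x\|x\|^2+\mu_y\|y\|^2$. We have $g(x_0)-g(\bar x)\le\Delta$. By (15), also $\beta L_{yy}\le1/\eta$ and $\beta/N\le10^{-3}$. Therefore
$$\Delta'\le0.251\,\Delta+\tfrac1{50}\|(x,y)-(x_0,y_0)\|_\mu^2 .$$

By strong convexity-concavity, twice the gap of a pair bounds its squared $\mu$-distance both to the saddle point and to its pair of best responses. Passing from $(x,y)$ to $(x_0,y_0)$ through $(\bar x,\bar y)$ and the saddle point gives
$$\|(x,y)-(x_0,y_0)\|_\mu^2\le3(2\Delta'+2\Delta'+2\Delta).$$
Thus $0.76\,\Delta'\le0.371\,\Delta$, and the claim follows. ∎

**Theorem 2.** *Let $\rho>0$, and let $Q_x,Q_y$ be arbitrary convex compact sets of diameters at most $D,R$. There is $\varepsilon_0>0$, depending only on the parameters, such that for $\varepsilon\le\varepsilon_0$ and every $f\in\mathcal F_\rho$, restarts of Algorithm 1 find an $\varepsilon$-solution with*
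$$N_y\le C_\nu(\kappa^2\Lambda)^{\frac1{3+\nu}},\qquad N_x\le C_\nu(\kappa^{2\nu}\Lambda)^{\frac1{1+3\nu}}\log\log\Lambda .$$
*For $\nu=0$ the factor $\log\log\Lambda$ can be omitted.*

*Proof.* Take any feasible $(x',y')$. Let $x_0$ minimize $\langle\nabla_xf(x',y'),\cdot\rangle$ on $Q_x$, and let $y_0$ maximize $\langle\nabla_yf(x',y'),\cdot\rangle$ on $Q_y$. By convexity-concavity and (2)–(5),
$$\operatorname{Gap}(x_0,y_0)\le\Delta_0:=D(L_{xx}D^\nu+L_{xy}R^\nu)+R(L_{xy}D^\nu+L_{yy}R).$$
Run stages with $\Delta=\Delta_0,\Delta_0/2,\dots$ while $\Delta>\varepsilon$, each from the output of the previous one. In each stage take
$$N=\big\lceil N_0+C_\nu(\kappa^2\Lambda(\Delta))^{1/(3+\nu)}\big\rceil,\qquad\alpha=\frac{500S\kappa}{N}.$$
The first condition in (15) holds with equality. The third holds for a suitable $C_\nu$ by Lemma 4(a). The second condition and (13) hold for a suitable $N_0$ depending only on the parameters. By Lemma 7, each stage halves the bound on the gap.

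A stage makes $2N+1$ $y$-calls and $rNT$ $x$-calls. By Lemmas 5(b) and 6,
$$NT\le N+C_\nu N\Big(\frac{\alpha^{2\nu}\Lambda(\Delta)}{N^{1+\nu}}\Big)^{\frac1{1+3\nu}}.\tag{19}$$
For our choice of $\alpha$, the last term is at most $C_\nu(\kappa^{2\nu}\Lambda(\Delta))^{1/(1+3\nu)}$.

The powers of $\Lambda(\Delta)$ form geometric progressions over the stages. The terms $N_0$ sum to $O(\log(1/\varepsilon))$, which is of lower order. Since $3+\nu>1+3\nu$, the terms $N$ in (19) also have a sum of lower order. Finally, $r\le C_\nu\log\log\Lambda(\varepsilon)$ for small $\varepsilon$. This proves both bounds.

For $\nu=0$, keep the same $N$ and take $\alpha=1$. Then (15) still holds, $r=1$, and (19) is unchanged. ∎

**Theorem 3.** *Let $f\in\mathcal F_0$, and let $Q_x$ and $Q_y$ contain balls of radius $\rho_0>0$. Then a deterministic method finds an $\varepsilon$-solution with*
$$N_y=O\big(\varepsilon^{-\frac{1-\nu}{3+\nu}}\big),\qquad N_x=O(\varepsilon^{-1})\qquad(\varepsilon\to0).$$
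*The constants depend only on the parameters and $\rho_0$.*

*Proof.* Repeat the previous proof with $\alpha=1$ and Lemma 4(b). The conditions (15) hold with $N=O(1+\Delta^{-(1-\nu)/(3+\nu)})$. Now $r=1$, and (19) bounds the number of $x$-calls in a stage by $N+C_\nu(N^{2\nu}\Lambda(\Delta))^{1/(1+3\nu)}$. The power of $1/\Delta$ in this bound is
$$\frac{3(1-\nu^2)}{(3+\nu)(1+3\nu)}\le1 .$$
Summing over the stages completes the proof. ∎

## 3. Comparison with Known Estimates

The table gives the exponents of $1/\varepsilon$, with logarithmic factors omitted. The results quoted from [3] and [6] measure accuracy by the squared distance and by a Lyapunov function, respectively.

| Result | $N_x$ | $N_y$ |
|---|---|---|
| Restarted Universal Mirror Prox [3] | $\frac{1-\nu}{1+\nu}$ | $\frac{1-\nu}{1+\nu}$ |
| Nested method, as stated in [1] (see Remark 2) | $\frac{1-\nu}2$ | $\frac{1-\nu}2$ |
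| Sliding, for bilinear coupling only [6] | $\frac{1-\nu}{1+3\nu}$ | $0$ |
| Theorem 2, for $\rho>0$ | $\frac{1-\nu}{1+3\nu}$ | $\frac{1-\nu}{3+\nu}$ |
| Lower bounds on balls under (6): Remark 1 and Theorem 1 | $\frac{1-\nu}{1+3\nu}$ | $\frac{1-\nu}{3+\nu}$ |

**Remark 2.** Theorem 1 of [1] evaluates the model constant $L\asymp\delta_0^{-(1-\nu)}$ at $\delta_0=\varepsilon$, whereas its proof needs $\delta_0\asymp\varepsilon\sqrt{\mu_x/L}$. With the latter value, the exponent becomes $(1-\nu)/(1+\nu)$. For $\nu<1/3$ the stated bound on the outer iterations is incompatible with Remark 1. Our exponent for $N_y$ is smaller than both versions for every $\nu\in[0,1)$.

**Remark 3.** The closest recent results are those of Nguyen and Gasnikov [6] and of Podlipnova et al. [7]. They allow Hölder terms that depend on one variable, together with a bilinear or smooth coupling. They obtain bounds for the coupling oracle that do not involve the Hölder constants. Theorem 1 shows that the smooth variable cannot be separated in this way when the coupling itself is only Hölder.

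The hard instance in [7] also uses a nonlinear coupling that is bilinear near the solution, for a different purpose and in the smooth class. Partial gradients are counted separately in [8,9], again for smooth problems. We know of no earlier lower bound for $N_y$ in the class (2)–(5) that grows as a power of $1/\varepsilon$.

## 4. Conclusions

We determined how far the number of inner iterations in the problem of [1] can be reduced. On high-dimensional balls, under (6) and with a dimension-independent number of $x$-calls, the exact order of $N_y$ is $\varepsilon^{-(1-\nu)/(3+\nu)}$. If the assumptions hold in a neighbourhood of the feasible set, then for small $\varepsilon$ the upper and lower bounds agree up to a factor depending only on $\nu$. In that case the same method has the optimal order in $\varepsilon$ for $N_x$, exactly for $\nu=0$ and up to $\log\log(1/\varepsilon)$ otherwise.

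For $\nu>0$ we do not know whether the factors $\log\log\Lambda$ and $\kappa^{2\nu/(1+3\nu)}$ in the bound for $N_x$ are necessary.
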